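# A DIRECT PROOF THAT THE ℓ₀-NORM EXTRACTS THE SPARSEST SOURCE UNDER A SPARSITY-GAP CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duarte, Suyama, Attux, Romano and Jutten showed that ℓ₀-norm minimization extracts the sparsest source from a noiseless, invertible linear mixture, provided that the ℓ₀-norms of the sources satisfy explicit gap conditions. This note proves their theorem in full with a single count, using no induction, worst-case configuration or triangle inequality. The same count works under a weaker hypothesis on the supports of the sources. It also handles a thresholded ℓ₀-norm, when small and large source amplitudes are separated and the extraction coefficients satisfy a margin condition. An example shows that the thresholded statement in the original paper needs a correction.

***Index Terms***— Blind source extraction, contrast function, sparsity, ℓ₀-norm.

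## 1. INTRODUCTION

Blind source extraction (BSE) asks for a combination of observed mixtures that reproduces one unknown source up to scale. A cost function whose global minimizers all achieve this is called a contrast [1]. The classical contrasts rely on statistical independence of the sources.

Sparsity can replace independence. An ℓ₁ criterion was studied in [2] for sources with disjoint supports. Duarte et al. [3, Theorem 2] allowed arbitrary overlaps, and showed that the ℓ₀-norm is a contrast when the sparsity levels are far enough apart. They first settle two sources through four cases and the reverse triangle inequality. Their sketch of the general case then counts zeros in a worst-case configuration of three sources, and asserts that the reasoning extends. They also mention a proof by triangle inequalities, but do not give it. I know of no other written proof.

The proof given here looks only at samples where no cancellation can occur, and the last nonzero coefficient of the combination identifies enough of them. Both ingredients are familiar. Counting positions that receive exactly one nonzero term is the unique-neighbor argument for expander codes [4], and it was applied to random sparse sources in [5]. Choosing an extreme nonzero coefficient is the usual way to show that the rows of an echelon matrix are independent. The contribution is to observe that these two steps give the whole theorem.

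Section 2 fixes the notation. Section 3 contains the proof, followed by two extensions on which it does not depend. Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARY OBSERVATIONS

The setting is that of [3]. The sources $\mathbf{s}_1,\dots,\mathbf{s}_{N_s}\in\mathbb{R}^{N_d}$ form the rows of a matrix $\mathbf{S}$. One observes $\mathbf{X}=\mathbf{AS}$, where $\mathbf{A}$ is square and invertible. An extracting vector $\mathbf{w}\neq\mathbf{0}$ produces $\mathbf{y}^T=\mathbf{w}^T\mathbf{X}$, that is,

$$
y(n)=\sum_{i=1}^{N_s}g_i\,s_i(n),\qquad \mathbf{g}^T=\mathbf{w}^T\mathbf{A}. \tag{1}
$$

Since $\mathbf{A}$ is invertible, $\mathbf{g}\neq\mathbf{0}$.

A signal is *active* at sample $n$ if its value there is nonzero. Its ℓ₀-norm $\|\cdot\|_0$ is the number of samples at which it is active. Call $\mathbf{s}_k$ the *first active source* at $n$ if it is active there and $\mathbf{s}_1,\dots,\mathbf{s}_{k-1}$ are not.

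## 3. PROVING THE CONTRAST PROPERTY BY A SINGLE COUNT

Two sources already show the idea: if $g_2\ne0$, the output is active wherever $\mathbf{s}_2$ is active and $\mathbf{s}_1$ is not, whatever $g_1$ may be. The general case, which is Theorem 2 of [3], takes no more work.

**Theorem 1 (General case)** *In the setting of Section 2, suppose that*

$$
\|\mathbf{s}_1\|_0<\frac12\Big(\|\mathbf{s}_k\|_0-\sum_{i=2}^{k-1}\|\mathbf{s}_i\|_0\Big),\qquad k=2,\dots,N_s. \tag{2}
$$

*Then $\|\mathbf{y}\|_0\ge\|\mathbf{s}_1\|_0$, with equality if and only if $\mathbf{g}^T=[\alpha\ 0\ \cdots\ 0]$ for some $\alpha\neq0$.*

**Proof** Let $g_k$ be the last nonzero entry of $\mathbf{g}$. If $k=1$, then $\mathbf{y}=g_1\mathbf{s}_1$ and equality holds.

Let $k\ge2$. Wherever $\mathbf{s}_k$ is the first active source, $y(n)=g_ks_k(n)\neq0$, because the earlier sources and the later coefficients vanish. Of the $\|\mathbf{s}_k\|_0$ samples where $\mathbf{s}_k$ is active, each earlier source $\mathbf{s}_i$ rules out at most $\|\mathbf{s}_i\|_0$. Hence

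$$
\|\mathbf{y}\|_0\ \ge\ \|\mathbf{s}_k\|_0-\sum_{i=1}^{k-1}\|\mathbf{s}_i\|_0\ >\ \|\mathbf{s}_1\|_0, \tag{3}
$$

where the last inequality is (2) rearranged. □

The two-source theorem of [3] is the case $N_s=2$, so it needs no separate proof.

For $k=3$, the first bound in (3) is the one reached by the worst-case sketch in [3]. Once $k$ is chosen as above, it can also be obtained by solving (1) for $g_k\mathbf{s}_k$, iterating the ℓ₀ triangle inequality and using scale invariance. This may be the unwritten proof that [3] alludes to. It is short too, so the saving in length over that route is modest. The count, however, needs only the definition of $\|\cdot\|_0$. It also names samples that survive, which gives the next two theorems. In the second of them, the triangle inequality is false.

Let $p_k$ be the number of samples at which $\mathbf{s}_k$ is the first active source. In particular, $p_1=\|\mathbf{s}_1\|_0$. The proof used (2) only to ensure that $p_k>p_1$.

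**Theorem 2 (General case, support version)** *The conclusion of Theorem 1 still holds if (2) is replaced by the weaker condition $p_k>p_1$ for $k=2,\dots,N_s$.*

**Proof** Let $g_k$ be the last nonzero entry of $\mathbf{g}$. If $k=1$, equality holds. Otherwise $y(n)=g_ks_k(n)\ne0$ at the $p_k>\|\mathbf{s}_1\|_0$ samples where $\mathbf{s}_k$ is the first active source. □

It suffices that this condition hold for one numbering of $\mathbf{s}_2,\dots,\mathbf{s}_{N_s}$. It covers, for example, all sources with disjoint supports among which $\mathbf{s}_1$ is strictly the sparsest.

The two hypotheses can be far apart. Put $m=\|\mathbf{s}_1\|_0$. As noted in [3], condition (2) forces $\|\mathbf{s}_k\|_0\ge2^{k-2}(2m+1)$ for $k\geq2$. Theorem 2 applies to nested supports of sizes $km+k-1$, which grow only linearly in $k$.

### 3.1. Extension to a thresholded ℓ₀-norm

Measured signals seldom vanish exactly. Following [3], let $\|\mathbf{y}\|_0^{(\epsilon)}$ count the samples with $|y(n)|>\epsilon$, and assume that every source sample satisfies

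$$
|s_i(n)|\le\delta\quad\text{or}\quad|s_i(n)|\ge\gamma,\qquad\text{where }0\le\delta\le\epsilon<\gamma. \tag{4}
$$

In this subsection, a source is *active* when the second alternative holds. Thus $\mathbf{s}_i$ is active at exactly $\|\mathbf{s}_i\|_0^{(\epsilon)}$ samples.

**Theorem 3 (General case, robust version)** *Suppose that the sources satisfy (4), and that (2) holds with $\|\cdot\|_0^{(\epsilon)}$ in place of $\|\cdot\|_0$. Let $g_k$ be the last nonzero entry of $\mathbf{g}$, and assume that*

$$
\delta|g_1|\le\epsilon,\qquad \gamma|g_k|-\delta\sum_{i=1}^{k-1}|g_i|>\epsilon. \tag{5}
$$

*Then $\|\mathbf{y}\|_0^{(\epsilon)}\ge\|\mathbf{s}_1\|_0^{(\epsilon)}$, with equality if and only if $k=1$.*

**Proof** If $k=1$, then (5) reads $\delta|g_1|\le\epsilon<\gamma|g_1|$. So $|y(n)|>\epsilon$ exactly where $\mathbf{s}_1$ is active, and equality holds.

Let $k\ge2$. Wherever $\mathbf{s}_k$ is the first active source,

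$$
|y(n)|\ge\gamma|g_k|-\delta\sum_{i=1}^{k-1}|g_i|>\epsilon .
$$

There are at least $\|\mathbf{s}_k\|_0^{(\epsilon)}-\sum_{i<k}\|\mathbf{s}_i\|_0^{(\epsilon)}$ such samples. By the thresholded form of (2), this number exceeds $\|\mathbf{s}_1\|_0^{(\epsilon)}$. □

As in [3], the restriction concerns $\mathbf{g}$, so checking it for a given $\mathbf{w}$ requires knowledge of $\mathbf{A}$.

For two sources, Theorem 3 of [3] asserts the same lower bound with (5) replaced by

$$
\delta(|g_1|+|g_2|)\le\epsilon,\qquad \gamma|g_1|>\epsilon,\qquad\gamma|g_2|>\epsilon. \tag{6}
$$

These conditions are not sufficient, because a small sample of one source can pull a large sample of the other below the threshold. The second example below shows this.

## 4. NUMERICAL EXAMPLES

First take

$$
\mathbf{S}=\begin{bmatrix}1&0&0&0&0\\1&1&1&0&0\\1&1&1&1&1\end{bmatrix},
\qquad
\mathbf{y}^T=[\,g_1+g_2+g_3,\ \ g_2+g_3,\ \ g_2+g_3,\ \ g_3,\ \ g_3\,].
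$$

The ℓ₀-norms of the sources are $1,3,5$, so (2) fails at $k=3$. However, $(p_1,p_2,p_3)=(1,2,2)$, so Theorem 2 applies. Indeed, samples 4 and 5 survive if $g_3\ne0$, while samples 2 and 3 survive if $g_3=0$ and $g_2\ne0$.

Next take the parameters $\delta=0.01$, $\epsilon=0.05$, $\gamma=0.3$ used in [3], with

$$
\mathbf{s}_1^T=[0.3,\ -0.01,\ -0.01],\qquad \mathbf{s}_2^T=[-3,\ 0.3,\ 0.3],\qquad \mathbf{g}^T=[2,\ 0.2].
$$

The sources satisfy (4), and their thresholded norms are $1$ and $3$, so the gap condition holds. The left-hand sides in (6) are $0.022$, $0.6$ and $0.06$, so (6) holds too. Yet $\mathbf{y}^T=[0,\ 0.04,\ 0.04]$, and therefore

$$
\|\mathbf{y}\|_0^{(\epsilon)}=0<1=\|\mathbf{s}_1\|_0^{(\epsilon)}.
$$

The step that fails in [3] is the triangle inequality. The vector $g_2\mathbf{s}_2=\mathbf{y}-g_1\mathbf{s}_1$ has thresholded norm $3$, although the two terms on the right have thresholded norms $0$ and $1$. Condition (5) excludes this $\mathbf{g}$, since $\gamma|g_2|-\delta|g_1|=0.04<\epsilon$. The exact ℓ₀ theorems of [3] are unaffected.

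## 5. CONCLUSIONS

The extraction theorem of [3] follows from one observation: the last source present in a combination cannot be cancelled where all earlier sources are silent. The gap condition (2) serves only to supply enough such samples. Assuming directly that there are enough gives a more general theorem. Under the amplitude model (4) and the restrictions (5), the same count gives a thresholded version for any number of sources.
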